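# How Wide Must the Lift Be? A Width Law for Monotone Random-Projection Steering of Gaussian Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

HiDRA steers a language model by lifting a $d$-dimensional activation to $m$ random features, adding a vector there, and mapping back with a pseudo-inverse. Its theory shows that the lift can detect variance differences between two classes. We determine how much of a covariance difference one such intervention can remove. Let the classes be Gaussian with condition numbers at most $\kappa$, and let $K$ be the Kullback–Leibler divergence left after the best shift and scalar rescaling. For a Gaussian projection with $d\ge3$ and $m\ge2d$, the best nondecreasing coordinatewise edit removes, in expectation,

$$\Theta\Big(\min\Big\{K,\ \frac{Km}{d^2},\ \sqrt{K\log\big(2+m\sqrt K/d^2\big)}\Big\}\Big)$$

nats, with constants depending only on $\kappa$. These edits include every steering vector, strength and monotone invertible activation. Removing half of the gap therefore takes width of order $d^2e^{\Theta(K)}$, although $d(d+1)/2$ features suffice if decreasing edits are allowed. For HiDRA with LeakyReLU slope $s$, the expected gain is $O(\sqrt{K\log(e/s)})$ however large $m$ is.

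## 1 Introduction

Activation steering changes the behavior of a large language model by editing its hidden states at inference time. The standard edit adds the difference between the mean activations of two prompt sets [2, 3]. A translation leaves covariances unchanged, so it cannot correct any second-order difference between the sets.

Pham et al. [1] proposed HiDRA to reach this second-order structure. It computes and adds the difference in means (DiM) in a space of nonlinear random features. Under a Gaussian superposition model, their Theorem 3.5 bounds the nonlinear part of the lifted DiM vector from below in terms of the difference in total variance. They leave the choice of projection parameters and the use of other feature maps to future work.

That theorem concerns the information in the lifted vector. The model, however, receives only the activation that is mapped back. We ask how close this activation can come to the target distribution when the steering vector, the strength and the nonlinearity are all chosen optimally. The answer is governed by a property that all these choices share: they preserve the order of each projected coordinate.

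**Contributions.** Our results concern a single intervention between Gaussian classes of bounded condition number. Gains are measured against the best shift and scalar rescaling, which leaves a gap of $K$ nats.

1. For Gaussian projections, we determine the best expected gain of an order-preserving edit up to constants, for every $K$ and every $m\ge2d$ (Theorem 3.3). Halving the gap takes width exponential in $K$ (Corollary 3.4).
2. When $K$ is proportional to $d$ and the classes are randomly oriented, no fixed well-conditioned projection does better than a Gaussian one by more than a constant factor (Theorem 4.1). For LeakyReLU, we bound the gain independently of the width (Theorem 4.2).
3. For Gaussian projections, the obstruction persists in Wasserstein distance (Proposition 4.3). It disappears with decreasing edits, data-dependent projections or ill-conditioned projections (Proposition 4.4).

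**Organization.** Section 2 recalls the method and the data model. Section 3 states the width law, and Section 4 varies its assumptions. Sections 5 and 6 discuss related work and limitations. All proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $T_\#P$ for the law of $T(x)$ when $x\sim P$. Throughout, $d\ge3$. A projection $A\in\mathbb R^{m\times d}$ has full column rank and nonzero rows $a_j^\top$. It is *Gaussian* if its entries are i.i.d. $\mathcal N(0,1)$. Positive constants $c,C$ may change between occurrences and depend only on $\kappa$ unless stated otherwise. The symbol $\asymp$ denotes equality up to such constants.

## 2 Background

### 2.1 Steering through a Random Lift

Given a monotone bijection $\sigma:\mathbb R\to\mathbb R$, a vector $v\in\mathbb R^m$ and a strength $\alpha$, HiDRA applies

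$$x\mapsto A^\dagger\sigma^{-1}\big(\sigma(Ax)+\alpha v\big),\qquad A^\dagger=(A^\top A)^{-1}A^\top. \tag{1}$$

In [1], $A$ is Gaussian and $v$ is the lifted DiM or LDA vector. The default activation is LeakyReLU, $\sigma_s(t)=\max(t,st)$ with $0<s<1$.

### 2.2 Gaussian Classes

The superposition model of [1] writes an activation as $\sum_k f_kv_k$ plus isotropic Gaussian noise, with independent class-conditional Gaussian coefficients $f_k$. Both classes are then Gaussian. Conversely, any two nondegenerate Gaussians arise in this way: take small noise, and let the $v_k$ list an eigenbasis of each covariance.

We therefore work with a source $P=\mathcal N(\mu_P,\Sigma_P)$ and a target $Q=\mathcal N(\mu_Q,\Sigma_Q)$. **Throughout, both covariances are positive definite with condition number at most $\kappa$.** The means are arbitrary.

## 3 The Width Law

### 3.1 Setup: From Steering Vectors to Monotone Edits

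**Definition 3.1 (Monotone edit).** A *monotone edit* through $A$ is a map

$$T(x)=A^\dagger\big(\psi_1(a_1^\top x),\dots,\psi_m(a_m^\top x)\big)^\top$$

in which every $\psi_j:\mathbb R\to\mathbb R$ is nondecreasing. We denote this class by $\mathcal T(A)$.

Every map (1) is a monotone edit, since $t\mapsto\sigma^{-1}(\sigma(t)+\alpha v_j)$ is increasing. So is coordinatewise quantile matching of the projected activations, in the manner of activation transport [4].

The class also contains the maps $x\mapsto tx+b$ with $t>0$, which need no lift. We use them as the baseline. With $R=\Sigma_Q^{-1/2}\Sigma_P\Sigma_Q^{-1/2}$, define the *gap*

$$K:=\min_{t>0,\,b}\mathrm{KL}\big((tx+b)_\#P\,\|\,Q\big)=\frac d2\log\frac{\operatorname{tr}R}{d}-\frac12\log\det R$$

and the *gain*

$$G(A):=K-\inf_{T\in\mathcal T(A)}\mathrm{KL}(T_\#P\,\|\,Q)\in[0,K].$$

The edit may depend on $A$, $P$ and $Q$. An upper bound on $G$ is thus a lower bound on the error of every extraction or training procedure, even one with unlimited data.

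**Lemma 3.2 (Affine edits suffice).** *For every $T\in\mathcal T(A)$ there is an affine $T'\in\mathcal T(A)$ with $\mathrm{KL}(T'_\#P\|Q)\le\mathrm{KL}(T_\#P\|Q)$.*

The proof is in Appendix B.1.

### 3.2 The Gain at Every Width

Set

$$\Psi:=\min\Big\{K,\ \frac{Km}{d^2},\ \sqrt{K\log\big(2+m\sqrt K/d^2\big)}\Big\}.$$

**Theorem 3.3 (Width law).** *Let $P,Q$ be as in Section 2.2, and let $A$ be Gaussian with $m\ge2d$. Then*

$$c\,\Psi\le\mathbb E\,G(A)\le C\,\Psi.$$

**Corollary 3.4 (Width needed to close the gap).** *In the same setting, let $K>0$.*

1. *If $\mathbb EG(A)\ge K/2$, then $m\ge c\,d^2e^{cK}$.*
2. *If $0<\varepsilon<1$ and $m\ge C\,d^2e^{CK}/\varepsilon$, then $\mathbb EG(A)\ge(1-\varepsilon)K$.*

Proofs are in Appendices B.2–B.5. For a gap $K\asymp d$, the law has three regimes.

| Width | Order of the expected fraction removed |
|---|---|
| $2d\le m\le d^{3/2}$ | $m/d^2$ |
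| $d^{3/2}\le m\le e^d$ | $\sqrt{\log(2m/d^{3/2})/d}$ |
| $m\ge e^d$ | $1$ |

Counting covariance parameters would suggest linear progress up to $m\asymp d^2$. Linear progress in fact ends at $d^{3/2}$, and every polynomial width removes a vanishing fraction of the gap. When $m$ is a fixed multiple of $d$, the expected gain is $O(K/d)=O(1)$ nats for every gap.

**Remark 3.5 (An example).** Take equal means and $\Sigma_Q=I$. Let $\Sigma_P$ have eigenvalues $3$ and $1$, each with multiplicity $r$, and eigenvalue $2$ elsewhere. The total variances differ by $d$, so the bound of [1, Theorem 3.5] is positive. Scalar rescaling corrects that difference and leaves $K=\frac r2\log\frac43$. Halving what is left takes width of order $d^2e^{\Theta(r)}$.

**Remark 3.6 (Intuition).** An affine monotone edit puts nonnegative weights on the matrices $a_ja_j^\top$. It resembles importance sampling with $m$ directions. Once $m\sqrt K$ exceeds $d^2$, the weights of unhelpful directions reach zero. Further progress must then come from rare, unusually well-aligned directions.

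## 4 Analysis of the Design Choices

### 4.1 Would Another Projection Do Better?

Let $O$ be Haar distributed on the orthogonal group. Replacing $A$ by $AO$ is equivalent to rotating both classes at random. This models a projection chosen without knowing their orientation.

**Theorem 4.1 (Data-independent projections).** *Let $A$ be any fixed projection with condition number at most $\chi$. With $C$ depending only on $\kappa$ and $\chi$,*

$$\mathbb E\,G(AO)\le C\min\Big\{K,\ \frac{Km}{d^2},\ \sqrt{K\log m},\ \sqrt{d\log(2+m/d^{3/2})}\Big\}.$$

*In particular, if $K\ge\varepsilon d$, then $\mathbb EG(AO)\le C'\Psi$, where $C'$ also depends on $\varepsilon$.*

### 4.2 Does Width Help LeakyReLU?

Let $G_s(A)$ be the best gain among the maps (1) with $\sigma=\sigma_s$. We allow any $\alpha$ and $v$, and a shift and positive rescaling before and after the map.

**Theorem 4.2 (A ceiling independent of width).** *For Gaussian $A$ and every $m\ge2d$,*

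$$\mathbb E\,G_s(A)\le C\sqrt{K\log(e/s)}.$$

At any fixed slope, the expected fraction removed tends to zero as $K$ grows, even with a trained steering vector. Theorems 4.1 and 4.2 are proved in Appendix B.6.

### 4.3 Is the Obstruction Specific to KL Divergence?

Let $W_0=\inf_{t>0,\,b}W_2((tx+b)_\#P,Q)$ be the baseline error in Wasserstein distance.

**Proposition 4.3 (Wasserstein lower bound).** *Let $K>0$, and let $A$ be Gaussian with $m\ge2d$. With probability at least $1-C\Psi/K$, every $T\in\mathcal T(A)$ satisfies $W_2(T_\#P,Q)\ge cW_0$.*

### 4.4 Which Changes Remove the Obstruction?

**Proposition 4.4 (The restrictions are needed).**

1. *If $A$ is Gaussian and $m\ge d(d+1)/2$, then almost surely there are affine $\psi_j$, with slopes of either sign, such that $T_\#P=Q$.*
2. *There is an orthogonal $d\times d$ matrix $A$, depending on $P$ and $Q$, with $G(A)=K$.*
3. *There are projections $A_\varepsilon$ with $m=d^2$, independent of the classes, such that $G(A_\varepsilon)\to K$ for every pair $P,Q$ as $\varepsilon\to0$. Their condition numbers diverge.*

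Both propositions are proved in Appendix B.7.

## 5 Related Work

Among methods for **nonlinear steering**, Curveball [7] uses kernel PCA, and Kernelized Activation Steering [6] follows the gradient of a kernel witness function. Neither uses the decoder in (1). Affine steering with a full matrix can match covariances exactly [5]. Our results measure the cost of restricting the edit to order-preserving changes along random directions.

The closest quantitative work concerns **Gaussianization and sliced transport**. Draxler et al. [8] show that, for Gaussian input near convergence, a layer with a random $d\times d$ rotation removes about a $2/(d+2)$ fraction of the KL loss. This corresponds to our term $Km/d^2$ at $m=d$. Iterated and continuous-time sliced transport are studied in [9, 10]. Theorem 3.3 treats one overcomplete layer with optimal edits and a gap of any size. To our knowledge, the transition at $m\asymp d^2/\sqrt K$ and the matching bounds beyond it are new.

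In **approximation theory**, order $d^2$ is the known threshold for learning quadratic structure from random features with unconstrained weights [11]. Approximating the whole positive semidefinite cone by polytopes or by smaller cones has superpolynomial cost [12–14]. Our problem has one fixed target, and its exponent is the gap $K$, which may be much smaller than $d$.

Several **proof ideas** are borrowed. Lemma 3.2 uses the log-determinant argument behind displacement convexity [15]. The upper bound uses restricted isometry results [16, 17]. Theorem 4.1 uses Maurey's sampling argument in the localized manner of Bellec [18]. The construction is a form of importance sampling (compare [19]). Proposition 4.3 uses the stability argument for smooth transport maps [20], and Proposition 4.4(3) uses the anisotropic limit of [21].

## 6 Concluding Remarks

For well-conditioned Gaussian classes, we determined up to constants how far one monotone edit through a Gaussian projection can improve on a shift and rescaling. No steering vector or monotone invertible activation can beat this law, while signed slopes or a projection fitted to the data can.

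A limitation is that the constants depend on $\kappa$, which can be large for real activations. The results also concern distribution matching at a single layer. They do not bound benchmark scores or the effect of steering at many layers, so they do not contradict the experiments in [1]. A corresponding law for compositions of nonlinear edits remains open.

# Appendix

## A Further Notation and Cited Results

**Cited results.** The constants in this list are absolute. For any projection, put $M=A^\top A/m$.

- **(F1)** For Gaussian $A$ with $m\ge2d$, the event $\Omega=\{C_0^{-1}I\preceq M\preceq C_0I\}$ has probability at least $1-2e^{-m}$ [22, Propositions 10.1, 10.3 and A.3].
- **(F2)** For a standard Gaussian vector $\xi$, a square matrix $V$ and $q\ge2$, we have $\|\xi^\top V\xi-\operatorname{tr}V\|_{L^q}\le C(\sqrt q\|V\|_F+q\|V\|)$ [23].
- **(F3)** If $f$ is $1$-Lipschitz on $SO(d)$ in Frobenius norm, then $\mathbb Ee^{\beta(f-\mathbb Ef)}\le e^{C\beta^2/d}$ under Haar measure, for all real $\beta$ [24, Section 5.3].
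- **(F4)** If the gradient of a convex function $\phi$ pushes a density $p$ to a density $\tilde p$, then $p(x)=\tilde p(\nabla\phi(x))\det\nabla^2\phi(x)$ for $p$-almost every $x$. The Hessian is the Alexandrov one [15, Theorem 4.4].
- **(F5)** Let $\theta_1,\dots,\theta_n$ be independent uniform unit vectors in $\mathbb R^d$, with $n\ge d^2$, and put $\Phi v=\sum_jv_j(\theta_j\theta_j^\top-I/d)$. With probability at least $1-Ce^{-cd}$, we have $\frac12\|v\|\le\|\Phi v\|_F\le2\|v\|$ for all $v$ with at most $cd^2/\log^2(2+n/d^2)$ nonzero entries [16, Theorem 3.3; 17, Corollary 1 and Section II-C].

For Gaussian $A$, direct computation also gives $\mathbb E(M-I)^2=\frac{d+1}{m}I$.

**Normalization.** The class $\mathcal T(A)$ is closed under composition on either side with $x\mapsto tx+b$, $t>0$. Hence $K$ and $G$, and likewise $G_s$, do not change when $P$ and $Q$ are separately shifted and rescaled. We assume

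$$\mu_P=\mu_Q=0,\qquad\|\Sigma_Q\|=1,\qquad\operatorname{tr}R=d.$$

All eigenvalues of $\Sigma_P$, $\Sigma_Q$ and $R$ then lie in $[c,C]$. If $r_i$ are those of $R$, then

$$K=\mathrm{KL}(P\|Q)=\tfrac12\textstyle\sum_i(r_i-1-\log r_i)\asymp\|R-I\|_F^2.$$

The case $K=0$ is trivial, so assume $K>0$. The matrix $H:=I-\Sigma_P\Sigma_Q^{-1}=\Sigma_Q^{1/2}(I-R)\Sigma_Q^{-1/2}$ satisfies

$$\operatorname{tr}H=0,\qquad\|H\|\le C,\qquad\|H\|_F^2\le CK.$$

Also $K\le Cd$, so $\Psi\ge cK/d$. Since $G\le K$, an event of probability $Ce^{-cd}$ contributes at most $C\Psi$ to $\mathbb EG$.

**The gain of a linear map.** Let $g(L)=K-\mathrm{KL}(L_\#P\|Q)$, which is $-\infty$ for singular $L$. If the eigenvalues of $L$ are real and positive, the Gaussian KL formula gives

$$g(L)=\operatorname{tr}(HL)-\tfrac12\big\|\Sigma_Q^{-1/2}(L-I)\Sigma_P^{1/2}\big\|_F^2-\big[\operatorname{tr}(L-I)-\log\det L\big].$$

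The bracket is nonnegative. If all eigenvalues are at least $1/2$, it is at most $\|L-I\|_F^2$, because $u-\log(1+u)\le u^2$ for $u\ge-1/2$. Thus, for a constant $\lambda>0$,

$$g(L)\le\operatorname{tr}(HL)-\lambda\|L-I\|_F^2, \tag{2}$$

$$g(L)\ge\operatorname{tr}(HL)-C\|L-I\|_F^2\quad\text{if all eigenvalues are at least }\tfrac12. \tag{3}$$

As $\operatorname{tr}(HL)\le\|H\|_F\|L-I\|_F$, inequality (2) shows, for a constant $C_1$, that

$$g(L)\ge0\quad\Longrightarrow\quad\|L-I\|_F^2\le CK\ \text{ and }\ \operatorname{tr}L\le C_1d. \tag{4}$$

**Exact transports.** Let $B$ be the symmetric positive definite solution of $B\Sigma_PB=\Sigma_Q$. An eigenpair $(\beta,v)$ of $B$ satisfies $\beta^2v^\top\Sigma_Pv=v^\top\Sigma_Qv$, so $\beta\in[c,C]$.

The same construction in the coordinates $M^{1/2}x$ gives a matrix $B_M$ such that $B_M\Sigma_PB_M^\top=\Sigma_Q$ and $MB_M$ is symmetric positive definite. On $\Omega$ we have $cI\preceq MB_M\preceq CI$. Both $B$ and $B_M$ have gain $K$, so (2) and (4) give

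$$\operatorname{tr}(HV)\ge K,\qquad\|V-I\|_F^2\le CK\qquad\text{for }V\in\{B,B_M\}. \tag{5}$$

## B Proofs

### B.1 Proof of Lemma 3.2

Let $\mathcal C(A)=\{A^\dagger\operatorname{diag}(\gamma)A:\gamma\ge0\}$. Its elements are linear monotone edits. The conjugation $L\mapsto M^{1/2}LM^{-1/2}$ makes each of them symmetric positive semidefinite.

Let $x\sim P$ and $t_j=a_j^\top x$, and suppose $\mathbb E\|Tx\|^2<\infty$. In the identity

$$\sum_jt_j\big(\psi_j(t_j)-\psi_j(0)\big)=x^\top A^\top A\,(T(x)-T(0)),$$

every summand is nonnegative, so every summand is integrable. Therefore

$$\gamma_j:=\mathbb E[t_j\psi_j(t_j)]/\mathbb Et_j^2$$

is finite and nonnegative. Put $L_T=A^\dagger\operatorname{diag}(\gamma)A$.

Since $\mathbb E[x\mid t_j]=\Sigma_Pa_jt_j/\mathbb Et_j^2$, we have $\mathbb E[(Tx)x^\top]=L_T\Sigma_P$. Thus $L_T$ is the orthogonal projection of $T$ onto the linear maps in $L^2(P)$. In particular,

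$$\mathbb E\|\Sigma_Q^{-1/2}Tx\|^2\ge\mathbb E\|\Sigma_Q^{-1/2}L_Tx\|^2. \tag{6}$$

If $p_j$ is the density of $t_j$, Gaussian integration by parts gives $\gamma_j=\int p_j\,d\psi_j\ge\mathbb E\psi_j'(t_j)$. Almost everywhere, $T$ has Jacobian $J=A^\dagger\operatorname{diag}(\psi_j'(t_j))A$. After the conjugation above, concavity and monotonicity of $\log\det$ give

$$\mathbb E\log\det J\le\log\det\mathbb EJ\le\log\det L_T. \tag{7}$$

We may assume $\mathrm{KL}(T_\#P\|Q)<\infty$, so that $T_\#P$ has a density and a finite second moment. The map $MT$ is a subgradient of the convex function

$$\phi(x)=\frac1m\sum_j\int_0^{a_j^\top x}\psi_j(t)\,dt. \tag{8}$$

Hence $T$ is almost everywhere a convex gradient in the coordinates $M^{1/2}x$. Let $p_P,p_Q$ be the densities of $P,Q$. By (F4),

$$\mathrm{KL}(T_\#P\|Q)=\mathbb E\big[\log p_P(x)-\log\det J(x)-\log p_Q(Tx)\big].$$

By (6) and (7), replacing $T$ by $L_T$ does not increase this expression. In particular, $G(A)=\sup_{L\in\mathcal C(A)}g(L)$. ∎

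### B.2 Estimates for a Random Rotation

For Haar orthogonal $O$, put $\zeta(Y)=\operatorname{tr}(OHO^\top Y)$.

**Lemma B.1.** *For every fixed $d\times d$ matrix $Y$:*

1. $\mathbb E\zeta(Y)^2\le CK\|Y\|_F^2/d^2$.
2. $\mathbb Ee^{\beta\zeta(Y)}\le\exp(C\beta^2\|Y\|_F^2/d)$ *for all real $\beta$.*
3. *If $Y$ has rank one and $q\ge2$, then* $\|\zeta(Y)\|_{L^q}\le C\|Y\|_F(\sqrt{qK}+q)/d$.

*Proof.* (1) Split $H$ into its traceless symmetric and antisymmetric parts. Each part $H'$ lies in an irreducible representation $\mathcal V$ of the orthogonal group, of dimension at least $\binom d2$. The second-moment operator of $OH'O^\top$ is symmetric and commutes with the action. It therefore equals $\|H'\|_F^2/\dim\mathcal V$ times the identity on $\mathcal V$. Combine the two parts using $(u+v)^2\le2u^2+2v^2$.

(2) As a function of $O$, $\zeta(Y)$ is $2\|H\|\|Y\|_F$-Lipschitz. On either component of the group, the mean of $OHO^\top$ is traceless and commutes with $SO(d)$. It vanishes because $d\ge3$. Apply (F3) on each component.

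(3) Take $\|Y\|_F=1$. Then $\zeta(Y)$ has the law of $\cos\omega\,\theta^\top H\theta+\sin\omega\,\theta^\top H\theta'$, where $\omega$ is fixed and $(\theta,\theta')$ is a uniform orthonormal pair. Obtain this pair by Gram–Schmidt from independent standard Gaussians $\xi,\xi'$. The Gram–Schmidt coefficients are independent of the pair, so

$$\mathbb E[\xi^\top H\xi\mid\theta,\theta']=d\,\theta^\top H\theta,\qquad\mathbb E[\xi^\top H\xi'\mid\theta,\theta']=(d-1)\,\theta^\top H\theta'.$$

Here $d-1$ is the product of the means of chi variables with $d$ and $d-1$ degrees of freedom. Both Gaussian quadratic forms are centered. Conditional Jensen and (F2) finish the proof. ∎

Now fix $A$ with condition number at most $\chi$, and define

$$b_j=(A^\top A)^{-1}a_j,\qquad\ell_j=a_j^\top b_j,\qquad Y_j=b_ja_j^\top/\ell_j,\qquad z_j=\zeta(Y_j).$$

Then $\sum_j\ell_jY_j=I$, $\operatorname{tr}Y_j=1$ and $\sum_j\ell_j=d$. Moreover,

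$$\|Y_j\|_F=\frac{\|a_j\|\,\|M^{-1}a_j\|}{\|M^{-1/2}a_j\|^2}\le\chi.$$

The elements of $\mathcal C(A)$ are $L_w=\sum_jw_jY_j$ with $w_j=\gamma_j\ell_j\ge0$, and $\operatorname{tr}L_w=\|w\|_1$. Since $\mathcal C(AO)=O^\top\mathcal C(A)O$, Appendix B.1 together with (2) and (4) gives

$$G(AO)\le\max_{w\ge0,\ \|w\|_1\le C_1d}\Big\{\sum_jw_jz_j-\lambda\|L_w-I\|_F^2\Big\}. \tag{9}$$

Let $F_i$ be an orthonormal basis of the span of the $Y_j$. This span contains $L_w-I$, and $\sum_jw_jz_j=\zeta(L_w-I)$. Completing the square and applying Lemma B.1(1) yields

$$\mathbb EG(AO)\le\frac1{4\lambda}\sum_i\mathbb E\zeta(F_i)^2\le\frac{CKm}{d^2}. \tag{10}$$

The constant in (10) does not depend on $\chi$.

### B.3 Proof of the Upper Bound in Theorem 3.3

For Gaussian $A$ and independent $O$, the matrix $AO$ has the law of $A$. So (10) gives the term $Km/d^2$. Put

$$\tau=m\sqrt K/d^2,\qquad\Lambda=\log(2+\tau).$$

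It remains to prove $\mathbb EG\le C\sqrt{K\Lambda}$. This follows from $G\le K$ unless $K\ge\max(1,\Lambda)$, which we now assume.

*Step 1: concentrated weights move the edit far from the identity.* Let $\theta_j=a_j/\|a_j\|$. Apply (F5) with $n=\max(m,d^2)$, adding unused vectors if necessary. Let $k$ be the integer part of its sparsity bound, and work on the intersection of its event with $\Omega$.

Suppose $k\ge1$. Split $v\in\mathbb R^m$ into blocks $v^0,v^1,\dots$ of $k$ entries, in decreasing order of magnitude. Then $\sum_{i\ge1}\|v^i\|\le\|v\|_1/\sqrt k$, and (F5) gives

$$\|v\|\le2\|\Phi v^0\|_F+\|v\|_1/\sqrt k\le2\|\Phi v\|_F+5\|v\|_1/\sqrt k.$$

If $k=0$, use $\|v\|\le\|v\|_1$ instead. Since $\log(2+n/d^2)\le C\Lambda$, both cases give

$$\|v\|\le2\|\Phi v\|_F+C\Lambda\|v\|_1/d.$$

Apply this to $v_j=\gamma_j\|a_j\|^2/m$. On $\Omega$ we have $v_j\asymp w_j$. Also $ML_w=\sum_jv_j\theta_j\theta_j^\top$, so $\Phi v$ is the traceless part of $M(L_w-I)+(M-I)$. Every $w$ in (9) therefore satisfies

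$$\|w\|\le C\big(\|L_w-I\|_F+\|M-I\|_F+\Lambda\big). \tag{11}$$

*Step 2: few directions have large $z_j$.* Fix such an $A$ and let $q=2+3\Lambda$. Lemma B.1(3) gives $\|z_j\|_{L^q}\le\nu:=C\sqrt{K\Lambda}/d$. Define $Z\ge0$ by $Z^2=\sum_jz_j^2\mathbf 1\{|z_j|>e\nu\}$. Then

$$\mathbb E_OZ^2\le m\nu^q(e\nu)^{2-q}=m\nu^2e^{-3\Lambda}\le C\frac{mK}{d^2}e^{-2\Lambda}\le C\sqrt K\,e^{-\Lambda}. \tag{12}$$

*Step 3: conclusion.* We have $\sum_jw_jz_j\le e\nu\|w\|_1+Z\|w\|$. Insert this and (11) into (9), and maximize over the value of $\|L_w-I\|_F$. This gives

$$G(AO)\le C\big(\sqrt{K\Lambda}+Z^2+\Lambda Z+Z\|M-I\|_F\big).$$

By (12), the terms $Z^2$ and $\Lambda Z$ have expectation at most $C\sqrt K$. By Cauchy–Schwarz, the last term contributes at most

$$C\sqrt{mK/d^2}\,\sqrt{d(d+1)/m}\le C\sqrt K.$$

The excluded event has probability at most $Ce^{-cd}$ and contributes at most $C\Psi$. ∎

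### B.4 Proof of the Lower Bound in Theorem 3.3

**Lemma B.2 (Reweighting the rows).** *Let $A$ be Gaussian with $m\ge2d$. Let $E$ be a fixed symmetric matrix with $I+E\succeq\beta I$, where $0<\beta\le1$. There are $\delta_j\ge-1$, depending on $A$, such that $D=A^\dagger\operatorname{diag}(\delta)A$ satisfies*

$$\mathbb E[\mathbf 1_\Omega D]=\mathbb P(\Omega)E,\qquad\mathbb E\big[\mathbf 1_\Omega\|D-E\|_F^2\big]\le C\frac{d^2}m\big(e^{\|E\|_F^2/\beta}-1\big).$$

*Proof.* Let $\epsilon_i$ be the eigenvalues of $E$. In its eigenbasis, form the product measure whose $i$th factor is

- $\mathcal N(0,1+\epsilon_i)$ if $\epsilon_i<0$;
- $\frac12\mathcal N(\sqrt{\epsilon_i},1)+\frac12\mathcal N(-\sqrt{\epsilon_i},1)$ if $\epsilon_i\ge0$.

Its second-moment matrix is $I+E$. Let $f$ be its density with respect to the law of $a\sim\mathcal N(0,I)$. The two kinds of factor contribute $(1-\epsilon_i^2)^{-1/2}$ and $\cosh\epsilon_i$ to $\mathbb Ef^2$. Each is at most $e^{\epsilon_i^2/\beta}$, so

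$$\mathbb E(f-1)^2\le e^{\|E\|_F^2/\beta}-1.$$

With $\theta=a/\|a\|$, define

$$\delta(\theta)=\mathbb E\big[(f(a)-1)\|a\|^2/d\ \big|\ \theta\big].$$

Independence of $\|a\|$ and $\theta$, together with conditional Cauchy–Schwarz, gives

$$\delta\ge-1,\qquad\mathbb E[\delta\,aa^\top]=d\,\mathbb E[\delta\,\theta\theta^\top]=E,\qquad\mathbb E\delta^2\le(1+2/d)\,\mathbb E(f-1)^2.$$

Take $\delta_j=\delta(\theta_j)$ and $N=\frac1m\sum_j\delta_ja_ja_j^\top$. Then

$$D-E=M^{-1}\big[(N-E)-(M-I)E\big].$$

We have $\mathbb E\|N-E\|_F^2\le d(d+2)\mathbb E\delta^2/m$ and $\mathbb E\|(M-I)E\|_F^2=(d+1)\|E\|_F^2/m$. This proves the second claim.

For the first claim, write $D=\sum_j\delta_j\|a_j\|b_j\theta_j^\top$. The law of $A$ and the event $\Omega$ are invariant under row permutations and right orthogonal multiplication. Invariance under the orthogonal maps fixing $\theta_j$ gives

$$\mathbb E\big[\mathbf 1_\Omega\|a_j\|b_j\mid\theta_j\big]=\mathbb E[\mathbf 1_\Omega\ell_j\mid\theta_j]\,\theta_j.$$

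The scalar on the right depends on neither $\theta_j$ nor $j$. Since $\sum_j\ell_j=d$, it equals $\mathbb P(\Omega)d/m$. Summing over $j$ proves the claim. ∎

Apply the lemma to $E=u(B-I)$ with $0<u\le1$. Here we can take $\beta\ge c$. For $0<\eta\le1/2$, the edit $I+\eta D$ has all slopes at least $1/2$, hence all eigenvalues at least $1/2$. Use this edit on $\Omega$ and the identity elsewhere. By (3) and (5), for a constant $C_2\ge1$,

$$\mathbb EG\ge\tfrac12\eta uK-C_2\eta^2\Big(u^2K+\frac{d^2}m\big(e^{C_2u^2K}-1\big)\Big).$$

Keep the definitions of $\tau$ and $\Lambda$, now for any $K>0$. Choose

$$y=\min\{K,\Lambda/2\},\qquad u=\sqrt{y/(C_2K)},\qquad h=uK\asymp\min\{K,\sqrt{K\Lambda}\}.$$

Since $u^2K\le h$ and $e^y-1\le ye^y$,

$$\mathbb EG\ge h\Big(\frac\eta2-C\eta^2\big(1+\sqrt y\,e^y/\tau\big)\Big).$$

Taking $\eta=c/(1+\sqrt y\,e^y/\tau)$ gives

$$\mathbb EG\ge c\min\big\{h,\ \sqrt K\,\tau e^{-y}\big\}\ge c\min\Big\{h,\ \frac{\sqrt K\,\tau}{\sqrt{2+\tau}}\Big\}.$$

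The last entry is at least $cKm/d^2$ when $\tau\le1$, and at least $c\sqrt{K\Lambda}$ when $\tau\ge1$. Hence $\mathbb EG\ge c\Psi$. ∎

### B.5 Proof of Corollary 3.4

(1) Theorem 3.3 forces $\Psi\ge cK$. Hence $m\ge cd^2$ and $m/d^2\ge(e^{c^2K}-2)/\sqrt K$. The second inequality gives the claim when $K$ exceeds a sufficiently large constant. The first gives it otherwise.

(2) Apply Lemma B.2 with $E=B-I$, and let $L=I+D\in\mathcal C(A)$. If $\|L-B\|_F\le c_1$ for a small constant $c_1$, then

$$\big\|\Sigma_Q^{-1/2}L\Sigma_PL^\top\Sigma_Q^{-1/2}-I\big\|_F\le C\|L-B\|_F\le\tfrac12,$$

and so $\mathrm{KL}(L_\#P\|Q)\le C\|L-B\|_F^2$. Use $L$ when this condition and $\Omega$ both hold, and the identity otherwise. Markov's inequality gives

$$K-\mathbb EG\le C(1+K)\frac{d^2}m(e^{CK}-1)+2Ke^{-m}\le C'K\,\frac{d^2e^{C'K}}m.\qquad∎$$

### B.6 Proofs of Theorems 4.1 and 4.2

*Theorem 4.1.* Constants may now depend on $\chi$. The first two bounds are $G\le K$ and (10).

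For the third, (9) gives $G(AO)\le C_1d\max_j|z_j|$. Lemma B.1(3) with $q=2+\log m$ bounds its expectation by $Cm^{1/q}(\sqrt{qK}+q)$. This suffices if $q\le K$. Otherwise use $G\le K\le\sqrt{qK}$.

For the fourth, let $X$ be the traceless part of $L_w$. The objective in (9) is at most $\zeta(X)-\lambda\|X\|_F^2$. The matrix $X$ is a convex combination of $0$ and the $m$ matrices $C_1d(Y_j-I/d)$, all of Frobenius norm at most $Cd$.

Average $k$ independent draws from this combination. The result $\hat X$ has mean $X$ and satisfies $\mathbb E\|\hat X\|_F^2\le\|X\|_F^2+Cd^2/k$. Therefore

$$G(AO)\le\frac{Cd^2}k+\max_{\hat X}\big\{\zeta(\hat X)-\lambda\|\hat X\|_F^2\big\}.$$

The maximum runs over at most $\binom{m+k}k\le(e+em/k)^k$ matrices, none depending on $O$. By Lemma B.1(2) with $\beta=cd$, each satisfies $\mathbb E\exp\big(\beta(\zeta(\hat X)-\lambda\|\hat X\|_F^2)\big)\le1$. Jensen's inequality now gives

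$$\mathbb EG(AO)\le C\Big(\frac{d^2}k+\frac kd\log(e+em/k)\Big).$$

Let $\Lambda'=\log(2+m/d^{3/2})$. If $\Lambda'\ge d$, use $G\le K\le Cd$. Otherwise take $k=\lceil d^{3/2}/\sqrt{\Lambda'}\rceil$. Then $\log(e+em/k)\le C\Lambda'$, and the bound is $C\sqrt{d\Lambda'}$. ∎

*Theorem 4.2.* Fix $A\in\Omega$ and consider edits through $AO$. The function $t\mapsto\sigma_s^{-1}(\sigma_s(t)+\alpha v_j)$ has slopes in $[s,1/s]$. After any shifts and rescalings, the averaged slopes of Appendix B.1 satisfy $\max_j\gamma_j\le s^{-2}\min_j\gamma_j$.

If the gain is nonnegative, then (4) gives $d\min_j\gamma_j\le\|w\|_1\le C_1d$. Hence $w_j\le C_1s^{-2}\ell_j$. By (2) and Hölder's inequality, the gain is at most

$$\|w\|_1^{1-1/q}\Big(\sum_jw_j|z_j|^q\Big)^{1/q}\le C_1d\,s^{-2/q}\Big(\frac1d\sum_j\ell_j|z_j|^q\Big)^{1/q}.$$

Take $q=2\log(e/s)$, so that $s^{-2/q}\le e$. Lemma B.1(3) gives $\mathbb E_OG_s(AO)\le C(\sqrt{qK}+q)$. Together with $G_s\le K$, this yields the bound $C\sqrt{qK}$. The complement of $\Omega$ contributes at most $2Ke^{-m}\le C\sqrt K$. ∎

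### B.7 Proofs of Propositions 4.3 and 4.4

*Proposition 4.3.* The claim is invariant under our normalization. By (5), $W_0\le\|(B-I)\Sigma_P^{1/2}\|_F\le C\sqrt K$.

Work on $\Omega$. Suppose some $T\in\mathcal T(A)$ has $W:=W_2(T_\#P,Q)\le\varepsilon\sqrt K$, for a small constant $\varepsilon$. Couple $x,x'\sim P$ so that $\mathbb E\|Tx-B_Mx'\|^2=W^2$. The convex function (8) is integrable, since $|\phi(x)|\le C\|x\|(\|T(x)\|+\|T(0)\|)$. Thus

$$\mathbb E\langle MTx,x-x'\rangle\ge\mathbb E[\phi(x)-\phi(x')]=0.$$

Because $MB_M$ is symmetric and $x,x'$ have the same law,

$$\mathbb E\langle MB_Mx',x'-x\rangle=\tfrac12\mathbb E\langle MB_M(x-x'),x-x'\rangle\ge c\,\mathbb E\|x-x'\|^2.$$

Adding the two displays and applying Cauchy–Schwarz gives $\|x-x'\|_{L^2}\le CW$. Hence $\|Tx-B_Mx\|_{L^2}\le CW$. Projecting onto linear maps gives $\|L_T-B_M\|_F\le CW$.

For small enough $\varepsilon$, (5) now yields $\operatorname{tr}(HL_T)\ge K/2$ and $\|L_T-I\|_F^2\le CK$. Apply (3) to $(1-\eta)I+\eta L_T\in\mathcal C(A)$ with a small constant $\eta$. It follows that $G(A)\ge cK$. By Theorem 3.3 and Markov's inequality, this has probability at most $C\Psi/K$. Finally, $\mathbb P(\Omega^c)\le C\Psi/K$. ∎

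*Proposition 4.4.* (1) Let $e_i$ be the standard basis vectors. The matrices $e_ie_i^\top$ and $(e_i+e_j)(e_i+e_j)^\top$, $i<j$, form a basis of the symmetric matrices. The determinant that tests whether $d(d+1)/2$ matrices $a_ja_j^\top$ form a basis is therefore a nonzero polynomial, and it is almost surely nonzero. So $MB_M=\frac1m\sum_j\gamma_ja_ja_j^\top$ for some real $\gamma_j$. Equivalently, $A^\dagger\operatorname{diag}(\gamma)A=B_M$.

(2) Take the eigenvectors of $B$ as rows and its eigenvalues as slopes.

(3) Let $U$ have the $d^2$ rows $e_i^\top$ and $(e_i\pm e_j)^\top$, $i<j$. Then $U^\top U=(2d-1)I$, and $\mathcal C(U)$ contains every symmetric diagonally dominant matrix with nonnegative diagonal. Put $S=\operatorname{diag}(\varepsilon^{-1},\dots,\varepsilon^{-d})$ and $A_\varepsilon=US$. Then $\mathcal C(A_\varepsilon)=S^{-1}\mathcal C(U)S$.

Triangular factorization gives an upper triangular $V$ with positive diagonal and $V\Sigma_PV^\top=\Sigma_Q$. Define $X_{ij}=X_{ji}=\varepsilon^{j-i}V_{ij}$ for $i\le j$. For small $\varepsilon$, the matrix $X$ is diagonally dominant. The matrix $S^{-1}XS$ agrees with $V$ on and above the diagonal, and its other entries tend to zero. Hence $G(A_\varepsilon)\to g(V)=K$. ∎
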